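\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Proba}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\phe}{\varphi}
\newcommand{\mc}{\mathcal}

\title{Reconstructing a sparse graph from copies that cannot be aligned:\\ a sharp exponent given by Otter's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $p$ noisy, unlabelled copies of a sparse Erd\H{o}s--R\'enyi graph, at a noise level where aligning them is impossible. We show that the graph itself can still be reconstructed, and we find how many copies this takes. For large constant mean degree, well inside the impossible phase and in the presence of spurious edges, there is a cutoff at $p=n^{(1+o(1))\log\rho/\log\alpha}$. Here $\rho$ is the squared edge correlation and $\alpha\approx0.338$ is Otter's tree-counting constant. Above the cutoff nearly all edges can be recovered; below it, essentially no more than a spanning tree contains. The same formula holds for pure edge subsampling at high noise. The main step is to prove that, for large mean degree, a sparse random graph is nearly determined by its counts of subgraphs with about $\log n/\log(1/\alpha)$ edges, which matches the counting bound.
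\end{abstract}

\section{Introduction}

\subsection{The graph reconstruction problem}

In multi-graph alignment, one network is measured several times, and the vertex labels are lost in each measurement. A main reason to align the measurements is to merge them into a better picture of the network. Vassaux and Massouli\'e \cite{VM} showed that, past a certain noise level, no fixed number of measurements can be aligned even partially. Their result leaves open whether the network itself is lost. This is the question that we study.

Let $G\sim\mc G(n,\lambda/n)$ be the \textbf{master graph}. A \textbf{copy} of $G$ is obtained by keeping each edge with probability $s\in(0,1)$, turning each non-edge into an edge with probability $\mu/n$, and relabelling the vertices uniformly at random. We observe $p$ copies $Y^{(1)},\ldots,Y^{(p)}$, independent given $G$. The parameters $\lambda,s,\mu$ are known, and fixed unless we say otherwise. Set
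\[
\nu=\lambda s+\mu,\qquad \rho=\frac{\lambda s^2}{\nu},\qquad \kappa=\frac{\lambda s}{\min(1,\nu)}.
\]
Asymptotically, $\nu$ is the mean degree of a copy and $\rho$ is its squared edge correlation with $G$. The number $\kappa$ is the larger of $\lambda s$ and the proportion of genuine edges in a copy. Two cases are classical:
\begin{itemize}
\item the \textbf{subsampling model} $\mu=0$ of \cite{VM}, in which $\rho=s$;
\item the \textbf{balanced model} $\mu=\lambda(1-s)$, in which $G$ and a copy form the usual correlated Erd\H{o}s--R\'enyi pair. Here $\rho=s^2$, and $\kappa=\lambda s$ if $\lambda\ge1$.
\end{itemize}
The \textbf{reconstruction problem} is to estimate $G$ up to isomorphism. We measure success by
\[
\ov(\hat G,G)=\max_{\pi}\frac{|E(G)\cap E(\pi\hat G)|}{\max(|E(G)|,|E(\hat G)|)},
\]
where $\pi$ ranges over all relabellings. We call reconstruction \textbf{intractable} if every estimator satisfies $\ov(\hat G,G)\le2/\lambda+o_\Proba(1)$. This level corresponds to $n$ of the roughly $\lambda n/2$ edges, the size of a spanning tree.

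\subsection{Previous works}

In the balanced model, a copy cannot be partially aligned with $G$ when $\lambda s<1$ \cite{GML}. In the subsampling model, a fixed number $p$ of copies cannot be partially aligned when $\lambda s(1-(1-s)^{p-1})<1$ \cite{VM}. This covers every fixed $p$ if $\lambda s<1$. Further converse bounds for several graphs are given in \cite{AH}, and \cite{EG} shows that the Gaussian alignment threshold stops improving once $p$ is large. All these works concern the hidden permutations.

The number $a_j$ of unlabelled rooted trees with $j$ edges satisfies $a_j=\Theta(j^{-3/2}\alpha^{-j})$, with $\alpha=0.3383\ldots$ \cite{Otter}. The condition $\rho>\alpha$ is the threshold of tree-based algorithms for two graphs \cite{MWXY,GMS}. There is evidence that it is a computational barrier \cite{DDL}, and it also enters the detection threshold at constant degree \cite{Feng}.

Estimating a signal up to a group action, without estimating the group elements, is called orbit recovery. The standard tool is to estimate invariant polynomials \cite{BBKNPW}. For cyclic shifts in high dimension, \cite{RBO} shows that the sample complexity jumps at the alignment threshold. Random graphs have also been reconstructed from noisy induced subgraphs \cite{MS}, from the induced subgraphs on $3\log_2n$ vertices in the dense case \cite{Far}, and from complete rooted neighbourhoods in the sparse case \cite{DJM}. The last setting differs from ours in that the neighbourhoods are given one by one, whereas our estimator only has sums over all vertices.

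\subsection{Contributions}

Put
\[
k_n=\frac{\log n}{\log(1/\alpha)},\qquad \gamma=\frac{\log\rho}{\log\alpha},\qquad\text{so that}\quad \alpha^{-k_n}=n,\quad \rho^{-k_n}=n^\gamma .
\]

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ there is $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $\kappa\le\eps$:
\begin{itemize}
\item for $p\ge n^{(1+\eps)\gamma}$, some estimator has $\ov(\hat G,G)\ge1-\eps$ with high probability;
\item for $p\le n^{(1-\eps)\gamma}$, reconstruction is intractable.
\end{itemize}
\end{theorem}

The formula has a simple explanation. The fluctuation of the count of a $k$-edge tree in $G$ becomes visible after about $\rho^{-k}$ copies. There are about $\alpha^{-k}$ such trees, and it takes $n^{1+o(1)}$ numbers to describe $G$. The work lies in showing that $n^{1+\eps}$ counts do determine most of $G$, and that the copies reveal almost nothing else. These are the next two theorems, which hold in wider ranges.

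\begin{theorem}\label{upper}
For every $\eps\in(0,1)$ there is $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $p\ge n^8\rho^{-(1+\eps)k_n}$, some estimator has $\ov(\hat G,G)\ge1-\eps$ with high probability. There is no condition on $s$ or $\mu$, and if $\mu=0$ then $s$ may depend on $n$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\lambda\ge3$ and $\lambda s<1$. If $p\le n^{\gamma'}$ for a constant $\gamma'<1+\frac{\gamma-1}{1+\kappa}$, then reconstruction is intractable.
\end{theorem}

Theorem \ref{main} follows from these. Indeed $\rho\le s<1/\lambda$, so $\gamma$ is large when $\lambda$ is, and Theorem \ref{upper} with $\eps/2$ absorbs the factor $n^8$. For the second part, $1+\frac{\gamma-1}{1+\kappa}>(1-\eps)\gamma$.

In the subsampling model with $\lambda s<1$ we have $\kappa=1$. For large $\lambda$, the two theorems then place the exponent between $(1+\gamma)/2$ and $(1+\eps)\gamma+8$. A separate argument closes this gap at high noise.

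\begin{theorem}\label{sub}
Let $\mu=0$ and $\log(1/s)/\log\log n\to\infty$. If $p\le s^{-(1-\eps)k_n}$ for some $\eps>0$, then reconstruction is intractable.
\end{theorem}

The proofs also give a statement with no noise in it. The \textbf{$K$-census} $\theta_K(G)$ lists, for each unlabelled graph with at most $K$ edges, its number of occurrences as a subgraph of $G$.

\begin{corollary}\label{census}
If $\lambda\ge\lambda_0(\eps)$ and $K\ge(1+\eps)k_n$, some function $\hat G$ of $\theta_K(G)$ has $\ov(\hat G,G)\ge1-\eps$ with high probability. If $K\le(1-\eps)k_n$, reconstruction from $\theta_K(G)$ is intractable.
\end{corollary}

Our exponent is sharp only asymptotically: $\lambda$ must be large, and either $\kappa$ must be small or Theorem \ref{sub} must apply. Our estimator uses exhaustive search. We expect the following, but do not prove it.

\begin{conjecture}
Theorem \ref{main} holds with $\kappa\le\eps$ replaced by $\lambda s<1$.
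\end{conjecture}

\subsection{Structure of the paper and notation}

Section \ref{frame} relates subgraph counts to estimation. Section \ref{feas} proves Theorem \ref{upper} and Corollary \ref{census}, and Section \ref{intr} proves Theorems \ref{lower} and \ref{sub}. The more technical estimates are proved in the appendices.

All statements are for $n$ large, once the other parameters have been fixed. Subgraphs are identified with their edge sets; $H$ has $|H|$ edges and $v(H)$ non-isolated vertices. We write $\Aut(H)$ for the number of automorphisms, which must fix the root if there is one. The Euclidean norm is $|\cdot|$, the $L^m$ norm is $\|\cdot\|_m$, and $(n)_j=n(n-1)\cdots(n-j+1)$. The ball $N_R(u)$ is the rooted graph formed by the edges that have an endpoint at distance less than $R$ from $u$.

\section{Subgraph counts and estimation}\label{frame}

\subsection{Invariant polynomials}

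Let $q=\lambda/n$, and let $q'$ be the edge probability of a copy. Write $g_e$ and $y_e$ for the edge indicators of $G$ and of a copy, centred and scaled to unit variance. Set $g_A=\prod_{e\in A}g_e$, and define $y_A$ likewise. Before relabelling, $\E[y_A\mid G]=r^{|A|}g_A$, where
\begin{equation}\label{r}
r^2=\frac{q(s-q')^2}{q'(1-q)(1-q')}=\rho\,(1+O(1/n)),\qquad r^2\le\frac{s^2q}{q'}\le s .
\end{equation}
The inequalities hold because $\max(q,q')\le q'/s\le1$.

\begin{lemma}\label{est}
Let $P$ be a vector-valued polynomial of degree at most $k$ in the edge indicators, invariant under relabelling. There is an estimator $\hat P$ with $\E|\hat P-P(G)|^2\le p^{-1}r^{-2k}\,\E|P(G)|^2$.
\end{lemma}

\begin{proof}
Write $P=\sum_AP_Ag_A$. The statistic $\sum_Ar^{-|A|}P_Ay_A$ is invariant under relabelling. Its conditional mean is $P(G)$ and its second moment is at most $r^{-2k}\E|P(G)|^2$. Average it over the copies.
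\end{proof}

\subsection{The entropy of the census}

We use a notion of admissibility in the spirit of \cite{DDL}. Put $\ell_n=\lceil\log^3n\rceil$ and
\[
\Theta(H)=(\log n)^{20|H|}\,n^{v(H)-|H|}.
\]
A graph is \textbf{admissible} if all its subgraphs have $\Theta\ge1$. Let $\mc A$ be the class of graphs whose components are admissible and have at most $\ell_n$ edges. It is closed under taking subgraphs. Let $\mc S$ be the event that every subgraph of $G$ with at most $\ell_n$ edges is admissible, all degrees are at most $\log n$, and $\big||G|-\lambda n/2\big|\le n^{2/3}$.

\begin{lemma}\label{count}
We have $\Proba(\mc S)\to1$. For $0<w<\alpha$, the sum of $w^{|H|}$ over unlabelled $H\in\mc A$ is at most a constant $C_w$. Consequently, for $1\le K\le\ell_n$, the census $\theta_K$ takes at most $\exp(3C_ww^{-K}K\log n)$ values on $\mc S$.
\end{lemma}

\begin{proof}
A graph with $j$ edges is specified by a composition of $2j$ and a pairing of half-edges, so there are at most $(4j)^j$ of them. Each occurs in $G$ with probability at most $\Theta(H)(\lambda/\log^{20}n)^j$. Summing over $j\le\ell_n$ and $\Theta(H)<1$ gives $o(1)$. The other conditions in $\mc S$ are standard.

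A connected admissible graph with $j\le\ell_n$ edges is a tree with at most $1+20j\log\log n/\log n$ further edges. There are therefore at most $C(j+1)^3(\alpha^{-1}+o(1))^j$ of them, uniformly in $j$. So the product of $(1-w^{|H|})^{-1}$ over these graphs is bounded. Finally, on $\mc S$ at most $C_ww^{-K}$ entries of $\theta_K$ can be non-zero, and each is at most $n^{2K}$.
\end{proof}

\begin{lemma}\label{fano}
Let $\mc S'\subseteq\mc S$ be an event depending only on $G$, with $\Proba(\mc S')\to1$. If an observation $O$ has mutual information $o(n\log n)$ with $G$ conditionally on $\mc S'$, then reconstruction from $O$ is intractable.
\end{lemma}

\begin{proof}
Fix $\eta>0$. On $\mc S$, the event $\ov(\hat G,G)\ge(2+3\eta)/\lambda$ forces $|\hat G|\le\lambda^2n$, and forces $(1+\eta)n$ common edges under some relabelling. If $\hat G$ were independent of $G$, this would have conditional probability at most $2\,n!\,2^{\lambda^2n}q^{(1+\eta)n}=e^{-\eta n\log n+O(n)}$. By data processing, its true conditional probability is at most $(o(n\log n)+\log2)/(\eta n\log n-O(n))=o(1)$.
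\end{proof}

\section{Reconstructing the master graph: proof of Theorem \ref{upper}}\label{feas}

We attach to each directed edge of $G$ a vector of low-degree polynomials, and let $M(G)$ be the sum of these vectors. We will show that two typical graphs with close values of $M$ are nearly isomorphic. The difficulty is that the second graph may depend on the first in an arbitrary way. We handle this by using very shallow trees. The vector of an edge then takes only $\exp(n^{o(1)})$ values, and we can afford a union bound over all of them.

\subsection{Polynomials on the Galton--Watson tree}

For a finite rooted tree $\beta$, let $\inj_\beta(G,u)$ count the injective homomorphisms $\beta\to G$ that send the root to $u$. Set
\[
\phe_\beta=\big(\lambda^{|\beta|}\Aut(\beta)\big)^{-1/2}\psi_\beta,\qquad \psi_\beta=\sum_S(-\lambda)^{|S|}\inj_{\beta-S},
\]
where $S$ ranges over sets of non-root leaves. On trees, these functions form the orthogonal basis introduced in \cite{GMS}. We recall why.

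Let $\mathbf t$ be a Galton--Watson tree with Poisson$(\lambda)$ offspring and root $o$. The subtrees of the children of $o$ form a Poisson process, whose intensity is $\lambda$ times the law of $\mathbf t$. Its multiple integrals are
\begin{equation}\label{ito}
I(f_1,\ldots,f_d)=\sum_{J\subseteq\{1,\ldots,d\}}\ \prod_{i\notin J}(-\lambda\E f_i)\sum_{(c_i)_{i\in J}\text{ distinct children}}\ \prod_{i\in J}f_i(\mathbf t_{c_i}).
\end{equation}
We use the \emph{diagram formula} \cite[Theorem 12.7]{LP}, for functions with finite moments of all orders. It expresses the mean of a product of such integrals as a sum over partitions of all their arguments. Each block must have size at least two and contain at most one argument from each integral. A partition contributes $\prod_B\lambda\,\E\prod_{f\in B}f$.

If the children of the root of $\beta$ carry the subtrees $\beta_1,\ldots,\beta_d$, then $\psi_\beta=I(\psi_{\beta_1},\ldots,\psi_{\beta_d})$ on trees. This follows by induction, since $\E\psi_{\beta_i}$ is $1$ for a single vertex and $0$ otherwise. The diagram formula then shows that the $\phe_\beta(\mathbf t)$ are orthonormal.

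A \textbf{tree polynomial} of degree at most $k$ and depth at most $D$ is a linear combination of the $\inj_\beta$ with $|\beta|\le k$ and depth at most $D$, viewed as a function on rooted trees. By triangularity, the corresponding $\phe_\beta$ span the same space. In particular, $\phe_\beta$ is orthogonal to all tree polynomials of degree less than $|\beta|$. Grouping embeddings according to the union of their images shows that a product of tree polynomials is one, with degree at most the sum of the degrees.

Call a rooted tree $\Delta$-ary if no vertex has more than $\Delta$ children, and write $m(\beta_1,\ldots,\beta_j)=\E\prod_i\phe_{\beta_i}(\mathbf t)$.

\begin{lemma}\label{moments}
For all $\Delta,h$ there is $C$ such that, for $\lambda\ge C$ and $2\le j\le h$,
\[
0\le m(\beta_1,\ldots,\beta_j)\le C,\qquad \sum_{\beta_1,\ldots,\beta_j}2^{-\sum_i|\beta_i|}\,m(\beta_1,\ldots,\beta_j)^2\le C,
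\]
where all trees are $\Delta$-ary.
\end{lemma}

\subsection{Two signatures}

Fix $\eps\in(0,1)$. Let $\zeta=\eps/20000$, and let $h\ge6/\zeta$ be an even integer. Choose $\Delta\ge2$ such that
\[
(a_\Delta/2)^{1/(\Delta+2)}\ge\alpha^{-(1-\eps/8)}\ (>5/2).
\]
Take a balanced binary tree with $j$ leaves, and join its root to a new root. At each leaf, attach an arbitrary rooted tree with $\Delta$ edges. The result is $\Delta$-ary, has $(\Delta+2)j-1$ edges, and has depth $O(\log j)$. An isomorphism between two such trees preserves the binary skeleton, which has at most $2^j$ automorphisms. We thus obtain at least $(a_\Delta/2)^j$ non-isomorphic trees.

Two choices of $j$ give families $\mc F_1,\mc F_2$, whose members have exactly $k_1,k_2$ edges respectively, with
\[
k_1=(1+\tfrac\eps2)k_n+O(1),\quad|\mc F_1|\ge n^{1+\eps/4};\qquad k_2=\tfrac{\eps}{100}k_n+O(1),\quad|\mc F_2|\ge(5/2)^{k_2}.
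\]
All these trees have depth at most $D=O(\log\log n)$. For a vertex $v$ such that $N_D(v)$ is a tree, define the signatures
\[
\Phi(v)=|\mc F_1|^{-1/2}(\phe_\beta(v))_{\beta\in\mc F_1},\qquad \Psi(v)=|\mc F_2|^{-1/2}(\phe_\beta(v))_{\beta\in\mc F_2},
\]
and put $\Gamma(v,w)=\langle\Psi(v),\Psi(w)\rangle$. The long signature $\Phi$ will cancel the contributions of unrelated vertices. The short signature $\Psi$ is cheap enough to be raised to powers, and will identify vertices.

\begin{proposition}\label{sig}
There is $C=C(\eps)$ such that the following hold on $\mathbf t$ when $\lambda\ge C$.
\begin{enumerate}
\item[(i)] $\E|\Phi(o)|^h$ and $\E|\Psi(o)|^h$ are at most $C$. The variables $|\Phi(o)|^2$ and $|\Psi(o)|^2$ have mean $1$ and variance at most $C/\lambda$.
\item[(ii)] If $o'$ is the root of an independent copy of $\mathbf t$, then $\|\Gamma(o,o')\|_h\le n^{-21\zeta}$.
\item[(iii)] $\E\sum_{v\sim o}|\Psi(v)|^h\le C\lambda$, and $\big\|\sum_{1\le\dist(o,w)\le2D}\Gamma(o,w)^8\big\|_{48}\le C/\lambda$.
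\end{enumerate}
\end{proposition}

\begin{proof}
The moment bounds in (i) follow from Lemma \ref{moments} and Minkowski's inequality. Our trees have roots of degree one, so the diagram formula gives $m(\beta,\beta,\beta',\beta')=1+2\cdot\one_{\beta=\beta'}+O(1/\lambda)$. This gives the variances. For (ii),
\[
\E\,\Gamma(o,o')^h=|\mc F_2|^{-h}\sum_{\beta_1,\ldots,\beta_h\in\mc F_2}m(\beta_1,\ldots,\beta_h)^2\le C(4/5)^{hk_2},
\]
and $(4/5)^{k_2}=O(n^{-40\zeta})$. Part (iii) is proved in Appendix \ref{appnear}.
\end{proof}

For a directed edge $(u,v)$, we set
\[
\Xi(u,v)=\Phi(u)\otimes\Psi(u)^{\otimes18}\otimes\Psi(v)^{\otimes18}.
\]
By Proposition \ref{sig} and H\"older's inequality, $\sum_{v\sim o}|\Xi(o,v)|$ is bounded in $L^2$ as $n\to\infty$.

A \textbf{lasso} from $u$ is a subgraph with at most $8D$ edges, made of a cycle and a path, possibly trivial, joining it to $u$. Call $u$ \textbf{clean} if there is no lasso from $u$; then $N_{4D}(u)$ is a tree. Let $\vec E(G)$ be the set of directed edges whose origin is clean. Our invariant is
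\[
M(G)=\sum_{e\in\vec E(G)}\Xi(e).
\]

\subsection{Typical graphs}

Fix a small $\xi>0$. Call $v$ \textbf{tree-like} if $N_{3D}(v)$ is a tree, as is the case for both ends of any $e\in\vec E(G)$. For such a vertex, put
\[
\omega(v)=\max\Big(1,\ |\Phi(v)|,\ n^{-\zeta}+\sum_{\dist(v,w)\le2D}\Gamma(v,w)^8\Big).
\]
The term $w=v$ shows that $\omega(v)\ge|\Psi(v)|^{16}$. A tree-like vertex is \textbf{regular} if $\omega(v)\le1+\xi$ and $|\Phi(v)|,|\Psi(v)|\ge1-\xi$, and \textbf{irregular} otherwise.

A ball $N_{D+1}(u)$ is \textbf{tame} if it is a tree with degrees at most $\log n$, and if $|\Phi(u)|$, $|\Psi(u)|$ and all $|\Psi(v)|$, $v\sim u$, are at most $n^\zeta$. A \textbf{probe} is a vector $x=\Xi(u',v')$ arising from some tame ball centred at $u'$. For a probe $x$, set
\[
F_x(u)=\one_{N_{D+1}(u)\text{ tame}}\sum_{v\sim u}\langle x,\Xi(u,v)\rangle\,\one_{|\langle x,\Xi(u,v)\rangle|\le n^{-\zeta}}.
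\]
We say that a graph is \textbf{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] It belongs to $\mc S$, no vertex has two lassos, and at most $n^{\zeta/2}$ vertices are not clean.
\item[(T2)] If $N_D(v)$ is a tree, then $|\Phi(v)|,|\Psi(v)|\le n^\zeta$. Two such vertices at distance more than $2D$ have $|\Gamma(v,w)|\le n^{-20\zeta}$.
\item[(T3)] $\sum_{v\text{ irregular}}\deg(v)\,\omega(v)^{12}\le\xi^2\lambda n$.
\item[(T4)] $|\sum_uF_x(u)|\le n^{-\zeta/3}$ for every probe $x$.
\end{enumerate}
The last property requires a concentration inequality of Bernstein type.

\begin{lemma}\label{bern}
Let $R=O(\log\log n)$. Let $f(G,u)\in[-1,1]$ be a function of $N_R(u)$ that vanishes if this ball has a degree larger than $\log n$. Suppose that $\E\sum_uf(G,u)^2\le1$, and let $Z=\sum_uf(G,u)$. Then $\|Z-\E Z\|_m\le m\,n^{o(1)}$, uniformly in $f$ and $m\ge2$.
\end{lemma}

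\begin{proposition}\label{typical}
If $\lambda\ge\lambda_0(\eps,\xi)$, then $G$ is typical with high probability.
\end{proposition}

\begin{proof}
A ball of radius $O(D)$ with degrees at most $\log n$ has $n^{o(1)}$ vertices. By breadth-first exploration, the probability that it is a given tree equals the corresponding probability for $\mathbf t$, times $1+O(n^{-1+o(1)})$. The same holds for two disjoint balls and two independent trees. We use this comparison throughout.

\emph{Properties (T1) and (T2).} The expected number of lassos is $n^{o(1)}$. Two lassos from one vertex form a connected graph with $O(D)$ edges and more edges than vertices. Such a graph occurs with probability at most $n^{-1+o(1)}$. For (T2), parts (i) and (ii) of Proposition \ref{sig} bound each failure probability by $O(n^{-h\zeta})=O(n^{-6})$.

\emph{Property (T3).} By Proposition \ref{sig}, $\|\omega(o)\|_{48}\le C(\eps)$, and the probability that $o$ is irregular tends to $0$ as $\lambda\to\infty$. By H\"older's inequality, the variable $\deg(o)\omega(o)^{12}\one_{o\text{ irregular}}$ has mean at most $\xi^2\lambda/2$ for large $\lambda$, and a bounded second moment. Restrict the sum in (T3) to balls with degrees at most $\log n$. Its variance is $o(n^2)$: disjoint balls are handled by the comparison, and each such ball meets only $n^{o(1)}$ others. Chebyshev's inequality gives (T3).

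\emph{Property (T4).} Fix a probe $x=\Xi(u',v')$. On $\mathbf t$, put
\[
z_v=\langle x,\Xi(o,v)\rangle=\langle\Phi(u'),\Phi(o)\rangle\,\Gamma(u',o)^{18}\,\Gamma(v',v)^{18}.
\]
Orthonormality gives $\E\langle\Phi(u'),\Phi(o)\rangle^2=|\Phi(u')|^2/|\mc F_1|$. Hence
\begin{equation}\label{var}
\E\Big[\one_{\rm tame}\Big(\sum_{v\sim o}|z_v|\Big)^2\Big]\le\frac{n^{146\zeta}\log^2n}{|\mc F_1|}\le n^{-1-3\zeta}.
\end{equation}
This is the step that needs more than $n$ trees.

The function $\Gamma(u',o)^{18}\sum_{v\sim o}\Gamma(v',v)^{18}$ is a tree polynomial of degree at most $36k_2+1<k_1$. Therefore $\E\sum_vz_v=0$. The ball of $o$ fails to be tame with probability $O(n^{-6})$, and $|x|\le n^{37\zeta}$. By Cauchy--Schwarz, this event contributes $O(n^{37\zeta-3})$ to the mean. By \eqref{var}, the terms with $|z_v|>n^{-\zeta}$ on tame balls contribute at most $n^{-1-2\zeta}$. So $|\E F_x(o)|\le2n^{-1-2\zeta}$.

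Also $\E|F_x(o)|\le n^{-1/2}$, so the comparison gives $|\E\sum_uF_x(u)|\le3n^{-2\zeta}$ in $G$. Apply Lemma \ref{bern} to $f=n^\zeta F_x/\log n$, with $m=n^{\zeta/4}$. It shows that (T4) fails for $x$ with probability at most $\exp(-n^{\zeta/4})$. A probe is determined by a rooted tree with $n^{o(1)}$ vertices and one of its edges, so there are only $\exp(n^{o(1)})$ probes.
\end{proof}

\subsection{Rigidity of typical graphs}

\begin{proposition}\label{rigid}
If $G,G'$ are typical and $|M(G)-M(G')|\le1$, then $\ov(G',G)\ge1-O(\xi)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
\emph{A fractional matching.} For tree-like $v\in G$ and $v'\in G'$, define
\[
P(v,v')=\frac{\Gamma(v,v')^{16}}{\omega(v)\omega(v')}\,\one_{|\Gamma(v,v')|\ge n^{-3\zeta}}.
\]
We claim that all row and column sums of $P$ are at most $1$. We use Selberg's inequality \cite{Bom}: for non-zero vectors $b_i$ and any vector $x$,
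\[
\sum_i\frac{\langle x,b_i\rangle^2}{\sum_j|\langle b_i,b_j\rangle|}\le|x|^2 .
\]
Fix $v'$, and let $U$ be a set of at most $\lceil n^{100\zeta}\rceil$ vertices $v$ with $P(v,v')>0$. By (T2), $\sum_{w\in U}\Gamma(v,w)^8\le\omega(v)$ for $v\in U$. Taking $b_v=\Psi(v)^{\otimes8}$ and $x=\Psi(v')^{\otimes8}$ gives
\[
\sum_{v\in U}\frac{\Gamma(v,v')^{16}}{\omega(v)}\le|\Psi(v')|^{16}\le\min\big(\omega(v'),n^{16\zeta}\big).
\]
Since $\omega(v)\le n^{17\zeta}$, each term on the left is at least $n^{-65\zeta}$. Thus $|U|\le n^{81\zeta}$, so we may take for $U$ all the vertices with $P(v,v')>0$. This bounds the column sums, and the row sums follow by symmetry.

\emph{Only large terms matter.} For $e'\in\vec E(G')$, the vector $\Xi(e')$ is a probe. Write $z(e,e')=\langle\Xi(e),\Xi(e')\rangle$. By (T1), (T2) and (T4), the terms with $|z(e,e')|\le n^{-\zeta}$ sum over $e\in\vec E(G)$ to $O(n^{-\zeta/3})$. Therefore
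\begin{equation}\label{loc}
\langle M(G),M(G')\rangle=\sum_{e,e'}z(e,e')\one_{|z(e,e')|>n^{-\zeta}}+o(n).
\end{equation}
Let $e=(u,v)$ and $e'=(u',v')$ give a non-zero term here. By (T2), both $|\Gamma(u,u')|$ and $|\Gamma(v,v')|$ are at least $n^{-3\zeta}$. Set $\Pi(e,e')=P(u,u')P(v,v')$ and $W(e)=\omega(u)^3\omega(v)^3$. Then
\begin{align}
|z(e,e')|&\le\omega(u)^2\omega(u')^2\omega(v)\omega(v')\,\Gamma(u,u')^2\,\Gamma(v,v')^2\,\Pi(e,e')\label{zb}\\
&\le W(e)W(e')\,\Pi(e,e').\notag
\end{align}
The row and column sums of $\Pi$ are at most $1$.

Call an edge regular if both its ends are. By (T3), the sum of $W(e)^2$ over the other edges is $O(\xi^2\lambda n)$, and its sum over all edges is $O(\lambda n)$. By Cauchy--Schwarz, the pairs in which $e$ or $e'$ is not regular contribute $O(\xi\lambda n)$ to \eqref{loc}.

\emph{The norm of $M$.} Apply the above to the pair $(G,G)$. There are $(1-O(\xi))\lambda n$ regular edges. Each has $z(e,e)\ge1-O(\xi)$ and $\Pi(e,e)\ge1-O(\xi)$, so its off-diagonal $\Pi$-mass is $O(\xi)$. Hence $|M(G)|^2\ge(1-O(\xi))\lambda n$. The same holds for $G'$, and our hypothesis yields
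\begin{equation}\label{big}
\langle M(G),M(G')\rangle\ge(1-O(\xi))\lambda n .
\end{equation}

\emph{Rounding.} Match $v\in G$ with $v'\in G'$ if both are regular and $\Gamma(v,v')^2\ge0.99$. Then $P(v,v')>1/2$, so this defines a partial bijection. Let $N$ be the number of edges of $G$ that it sends to edges of $G'$.

Consider regular $e$ and $e'$. If their ends are not both matched to each other, \eqref{zb} is at most $(0.99+O(\xi))\Pi(e,e')$. There are at most $2N$ remaining pairs, and for these \eqref{zb} is at most $(1+O(\xi))\Pi(e,e')$. The total mass of $\Pi$ is at most $2|G|$, so
\[
\langle M(G),M(G')\rangle\le0.99\,\lambda n+0.02\,N+O(\xi\lambda n).
\]
Comparing with \eqref{big} gives $N\ge(1-O(\xi))\lambda n/2$.
\end{proof}

\subsection{Estimating the invariant}

It remains to write $M$ as a polynomial of moderate norm. It matters here that the next bound does not depend on $\lambda$.

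\begin{lemma}\label{finite}
If $\beta$ has $O(\log n)$ edges and depth at most $D+1$, then $\|\phe_\beta(G,u)\|_2\le2^{|\beta|}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
The vector $\sum_{v\sim o}\Xi(o,v)$ is a tree polynomial of degree at most $k=k_1+36k_2+1$ and depth at most $D+1$. Write it as $\sum_\beta c_\beta\phe_\beta$. By orthonormality $\sum_\beta|c_\beta|^2=O(1)$, and there are $O(4^k)$ terms. Define
\[
\tilde M(G)=\sum_u\big(1-\#\{\text{lassos from }u\}\big)\sum_\beta c_\beta\,\phe_\beta(G,u).
\]
This is an invariant polynomial of degree at most $k+8D\le(1+\eps)k_n$. By (T1), it equals $M(G)$ on typical graphs.

If all degrees are at most $\log^3n$, the lasso counts are $n^{o(1)}$. The complementary event has probability at most $e^{-\log^3n}$, while $|\tilde M|\le e^{O(\log^2n)}$ always. Lemma \ref{finite} and $k\le2k_n$ now give
\[
\E|\tilde M(G)|^2\le n^{2+o(1)}16^k=o(n^8).
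\]
By Lemma \ref{est} and \eqref{r}, there is an estimator $\hat M$ with $|\hat M-\tilde M(G)|=o_\Proba(1)$. Let $\hat G$ minimise $|M(\hat G)-\hat M|$ among typical graphs. With high probability $G$ is typical, by Proposition \ref{typical}, and $|M(\hat G)-M(G)|\le1$. Proposition \ref{rigid} concludes, with $\xi$ a small multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{census}]
An invariant polynomial of degree at most $K$ is a function of $\theta_K$, which gives the first part. The second follows from Lemmas \ref{count} and \ref{fano}, with $w$ close to $\alpha$.
\end{proof}

\section{Intractability: proofs of Theorems \ref{lower} and \ref{sub}}\label{intr}

We show that, once $\theta_K(G)$ is known, a copy carries very little further information. Until Section \ref{subsec}, we assume $\lambda\ge3$ and $\lambda s<1$. In particular $\rho\le s<1/3<\alpha$.

\subsection{The likelihood ratio}

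Let $\Q$ be the law under which $G$ and $Y\sim\mc G(n,q')$ are independent. The pair formed by $G$ and one copy has density
\[
L=\frac1{n!}\sum_\pi L_\pi,\qquad L_\pi=\prod_e(1+r\,g_e\,y_{\pi(e)})
\]
with respect to $\Q$. For an unlabelled graph $H$, let $f_H(G)$ be the sum of $g_A$ over all $A\simeq H$, scaled to have $L^2$ norm $1$. Define $f_H(Y)$ in the same way. Expanding the product gives
\begin{equation}\label{fourier}
L=\sum_Hr^{|H|}f_H(G)f_H(Y).
\end{equation}
A subscript ${\le}K$ will denote orthogonal projection onto polynomials of degree at most $K$ in $Y$. Note that $L_{\le K}$ is a function of $\theta_K(G)$ and $Y$.

We need two estimates. The first adapts the low-degree calculation of \cite{DDL}.

\begin{lemma}\label{lowdeg}
For $w<\alpha$ and $k=O(\log n)$, we have $\sum_{|H|=k}\E[\one_{\mc S}f_H(G)^2]\le2C_ww^{-k}$.
\end{lemma}

The second is a truncated second moment in the manner of \cite{WXY,Feng}. Let
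\[
L_{\rm tr}=\frac1{n!}\sum_\pi L_\pi\one_{G\cap\pi^{-1}Y\in\mc A}.
\]

\begin{lemma}\label{second}
We have $\E_\Q L_{\rm tr}^2=O(1)$, and $\E_\Q[\one_{\mc S}(L-L_{\rm tr})]\le e^{-c\ell_n}$ for some $c>0$. This remains true if $s$ and $\mu$ depend on $n$ and converge to limits with $0<\lambda s<1$.
\end{lemma}

\begin{proof}
The second expectation is at most the probability that the true intersection graph has a component with more than $\ell_n$ edges. That graph is a subcritical $\mc G(n,\lambda s/n)$, which gives the bound.

The first is at most the average over permutations $\sigma$ of $\E_\Q[L_{\rm Id}L_\sigma\one_{G\cap Y\in\mc A}]$. The product $L_{\rm Id}L_\sigma$ splits into independent non-negative factors, one for each orbit $O$ of $\sigma$ on pairs of vertices. The factor of $O$ has mean $1+r^{2|O|}$. The event $O\subseteq G\cap Y$ contributes $(s^2q/q')^{|O|}$ to this mean. By \eqref{r}, this contribution is at most $s^{|O|}$, and the complementary event contributes at most $1$.

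If $G\cap Y\in\mc A$, the union $J$ of the orbits contained in $G\cap Y$ is in $\mc A$. The expectation is therefore at most $\sum_{J\in\mc A,\,\sigma J=J}s^{|J|}$. By Burnside's lemma, the average of this over $\sigma$ is at most the sum of $s^{|H|}$ over unlabelled $H\in\mc A$. Lemma \ref{count} bounds that sum.
\end{proof}

\subsection{Passing through a better copy}

An $L^2(\Q)$ approximation of $L$ is not enough for the sharp exponent, because $L$ may be small. We obtain both an approximation and a lower bound by viewing a copy as a degraded version of a better one, $Y^+$.

If $\mu>0$, then $\kappa<1$. Choose $0<a<1/\kappa-1$ and $\kappa<u<1/(1+a)$. Let $Y^+$ contain each edge of $G$ with probability $q'+(s-q')/u$, and each non-edge with probability $q'+(\mu/n-q')/u$. The latter is positive because $u>\lambda s/\nu$. Resampling each pair from Bernoulli$(q')$ with probability $1-u$ turns $Y^+$ into $Y$.

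If $\mu=0$, take $a=0$ and $\sqrt{\lambda s}<u<1$. Let $Y^+$ keep edges with probability $s/u^2$, so that $Y$ is a thinning of $Y^+$.

In both cases Lemma \ref{second} applies to $Y^+$, whose densities we denote by $L^+$ and $L^+_{\rm tr}$. The operator $\mc Tf=\E[f(Y^+)\mid Y]$ is positive and preserves means. It maps $L^+$ to $L$, and scales the degree-$k$ part of $f$ by $(u+o(1))^k$. Put $L^\flat=\mc TL^+_{\rm tr}$. Then
\begin{equation}\label{rem}
0\le L^\flat\le L,\qquad \E_\Q[\one_{\mc S}(L-L^\flat)]\le e^{-c\ell_n}.
\end{equation}

\begin{proposition}\label{approx}
Let $\rho<w<\alpha$, $K\le k_n$ and $\delta=(\rho/w)^K$.
\begin{enumerate}
\item[(i)] $\E_\Q[\one_{\mc S}(L^\flat-L_{\le K})^2]=O(\delta)$.
\item[(ii)] There is an event $\mc S'\subseteq\mc S$, depending only on $G$ and of probability $1-o(1)$, on which $\Q(L^\flat<\tau\mid G)\le n^{o(1)}\tau^a$ for all $\tau>0$.
\end{enumerate}
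\end{proposition}

\begin{proof}
(i) Let $K'=\lceil C\log n\rceil$, with $C$ large. By Lemma \ref{second}, the part of $L^\flat$ of degree above $K'$ has squared norm $O((u+o(1))^{2K'})=O(\delta)$.

There are $n^{O(K')}$ characters $y_A$ with $|A|\le K'$, each bounded by $n^{O(K')}$. Moreover $\E_\Q[L-L^\flat\mid G]\le1$. By \eqref{rem}, the function $\one_{\mc S}(L-L^\flat)_{\le K'}$ thus has squared norm at most $n^{O(K')}e^{-c\ell_n}=O(\delta)$.

Finally, \eqref{fourier} and Lemma \ref{lowdeg} give
\[
\E_\Q[\one_{\mc S}(L_{\le K'}-L_{\le K})^2]\le2C_w\sum_{K<k\le K'}(r^2/w)^k=O(\delta).
\]

(ii) This is trivial if $a=0$. Otherwise we use reverse hypercontractivity \cite[Corollary 1.11]{MOS}. On any finite product space, the operator that resamples each coordinate with probability $1-u$ satisfies $\|\mc Tf\|_{-a}\ge\|f\|_b$ for $f\ge0$, provided that $0<b<1$ and $u(1+a)\le1-b$. Fix such a $b$.

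Let $\mc S'$ be the set of $G\in\mc S$ for which $f=L^+_{\rm tr}(G,\cdot)$ has $\|f\|_1\ge1/2$ and $\|f\|_2\le\log n$. Lemma \ref{second} shows that $\Proba(\mc S')\to1$. On $\mc S'$, H\"older's inequality gives $\|f\|_b\ge(\log n)^{-O(1)}$. Now apply Markov's inequality to $(\mc Tf)^{-a}$.
\end{proof}

\subsection{Bounding the mutual information}

\begin{proof}[Proof of Theorem \ref{lower}]
All entropies and informations are taken conditionally on $\mc S'$. Write $\theta=\theta_K(G)$. As the copies are independent given $G$,
\begin{equation}\label{chain}
I(G;Y^{(1)},\ldots,Y^{(p)})\le H(\theta)+p\,I(G;Y^{(1)}\mid\theta).
\end{equation}
Let $\tau=\delta^{1/(2+a)}$, $\Lambda=\max(L_{\le K},\tau)$ and $\phi(x,y)=x\log(x/y)-x+y$. Once normalised, $\Lambda$ is a density for $Y$ that depends on $G$ only through $\theta$. The variational bound on mutual information, with $\log z\le z-1$ for the normalising constant, gives
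\[
I(G;Y^{(1)}\mid\theta)\le\E_\Q[\phi(L,\Lambda)\mid\mc S'].
\]
The function $\phi$ is convex in $x$, with derivative $\log(x/y)$, and $\log(L/\Lambda)\le n^3$. Also $\phi(x,y)\le(x-y)^2/y$. Hence
\[
\phi(L,\Lambda)\le n^3(L-L^\flat)+\frac{(L^\flat-\Lambda)^2}{\Lambda}\le n^3(L-L^\flat)+\frac{(L^\flat-L_{\le K})^2}{\tau}+\tau\one_{L^\flat<\tau}.
\]
By \eqref{rem}, Proposition \ref{approx} and Lemma \ref{count}, the right side of \eqref{chain} is at most
\[
n^{o(1)}\Big(w^{-K}+p\,(\rho/w)^{K(1+a)/(2+a)}\Big).
\]
Take $K=\lfloor(1-\eta)k_n\rfloor$, with $w$ so close to $\alpha$ that $w^{-K}\le n^{1-\eta/2}$. We have $(\rho/\alpha)^{k_n}=n^{1-\gamma}$, and $(1+a)/(2+a)$ can be made arbitrarily close to $1/(1+\kappa)$. So for suitable $\eta$, $w$ and $a$, the bound is $o(n)$. Lemma \ref{fano} concludes.
\end{proof}

\subsection{The subsampling model at high noise}\label{subsec}

Without spurious edges $L$ can vanish, and we compare the laws of copies directly. The idea that small subgraph counts determine the first coefficients of the logarithm of a partition function comes from approximate counting \cite{PR}.

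\begin{proof}[Proof of Theorem \ref{sub}]
Consider the commutative Banach algebra $\ell^1$ over unlabelled graphs without isolated vertices, with disjoint union as product. Put $Z_G(x)=\sum_{F\subseteq G}x^{|F|}[F]$. The isomorphism class of a copy has law $P_G=(1-s)^{|G|}Z_G(\frac{s}{1-s})$.

The series $Z_G$ is a polymer partition function. Its polymers are the connected subgraphs of $G$, and two are incompatible if they share a vertex. We use the Koteck\'y--Preiss criterion \cite[Theorem 5.4]{FV}. It states that if $\sum_{F\ni v}x_0^{|F|}e^{v(F)}\le1$ for every vertex $v$, the sum being over polymers, then the cluster expansion of the logarithm has total absolute weight at most $\sum_Fx_0^{|F|}e^{v(F)}\le n$.

On $\mc S$, at most $(\log n)^{2j}$ polymers with $j$ edges contain a given vertex. So we may take $x_0=1/(20\log^2n)$. Since each $[F]$ has norm $1$, we obtain
\[
Z_G(x)=\exp\Big(\sum_{j\ge1}c_j(G)x^j\Big)\quad\text{for }|x|\le x_0,\qquad\sum_j\|c_j(G)\|\,x_0^j\le n .
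\]
The coefficients $c_1,\ldots,c_K$ are functions of $\theta_K(G)$. Take $K=\lfloor(1-\eps/2)k_n\rfloor$. If $G,G'\in\mc S$ have the same $K$-census, then $P_{G'}=P_G\,e^{\chi}$, where
\[
\|\chi\|\le2n(2s/x_0)^K=s^{(1-o(1))K}=o(1/p).
\]
So the laws of $p$ copies of $G$ and of $G'$ are at total variation distance $o(1)$, uniformly. Up to this error, the observations can be simulated from $\theta_K(G)$. Lemmas \ref{count} and \ref{fano} conclude.
\end{proof}

\appendix

\section{Proof of Lemma \ref{moments}}

The number $\Aut(\beta)$ is at least the product of the corresponding numbers for the subtrees of the root's children. The diagram formula therefore shows, by induction, that $m\ge0$ and
\[
m(\beta_1,\ldots,\beta_j)\le\sum_{\text{partitions}}\ \prod_B\lambda^{1-|B|/2}\,m(B).
\]
Here we partition the children of the $j$ roots, and $m(B)$ is the joint moment of the subtrees in the block $B$. Blocks of size two have $m(B)\in\{0,1\}$. Let $C_1=C_1(\Delta,h)$ bound the number of choices of the root degrees together with the partition.

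Let $m_d$ be the largest moment for trees of depth at most $d$. Then $m_0=1$ and $m_{d+1}\le C_1\max(1,m_d/\sqrt\lambda)^{h\Delta}$. So $m_d\le C_1$ for all $d$ if $\lambda\ge C_1^2$.

For $j=2$, the sum in the lemma is at most $\sum_\beta4^{-|\beta|}\le2$, by the Catalan bound. Let $Z_d$ be the largest of the sums for $3\le j\le h$, restricted to depth at most $d$, so that $Z_0=1$. Square the recursion, apply Cauchy--Schwarz, and sum over the subtrees in each block. This gives $Z_{d+1}\le C_1^2\max(2,Z_d/\lambda)^{h\Delta}$. Thus $Z_d\le C_1^22^{h\Delta}$ for all $d$, once $\lambda$ exceeds this value. \qed

\section{Proof of Proposition \ref{sig}(iii)}\label{appnear}

Constants $C$ here depend only on $\eps$. Let $Z_j$ be the size of generation $j$ of $\mathbf t$. For large $\lambda$, the conditional Minkowski inequality gives $\|Z_j\|_h\le(2\lambda)^j$. By the Mecke formula,
\[
\E\sum_{\dist(o,w)=j}f(\mathbf t,w)=\lambda^j\,\E^{(j)}f .
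\]
Under $\E^{(j)}$, the tree is a path $o=v_0,\ldots,v_j=w$ with an independent copy of $\mathbf t$ rooted at each of its vertices. If we forget the path, this tree has density $Z_j/\lambda^j$ with respect to $\mathbf t$.

Write $t+t'$ for the tree $t$ with $t'$ added as a new child subtree of the root. From \eqref{ito},
\[
\phe_\beta(t+t')-\phe_\beta(t)=\lambda^{-1/2}\sum_cb_c\,\phe_{\beta\setminus c}(t)\,\phe_{\beta_c}(t'),\qquad0\le b_c\le1.
\]
The sum is over the children $c$ of the root of $\beta$. The tree $\beta_c$ is the subtree of $c$, and $\beta\setminus c$ is what remains after removing it.

Under $\E^{(j)}$, let $\phe^{(i)}_\beta$ be the value at $o$ when only $v_0,\ldots,v_i$ and their trees are kept. We iterate the last identity along the path. Its factors are independent, so Lemma \ref{moments} gives $\|\phe_\beta^{(i)}-\phe_\beta^{(i-1)}\|_h\le(C/\lambda)^{i/2}$ for $i\ge1$. The same holds at $w$, by symmetry. In particular $\E^{(1)}|\Psi(w)|^h\le C$, which is the first claim.

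Now cut the path at a middle edge. This changes $\Gamma(o,w)$ by at most $(C/\lambda)^{j/4}$ in $L^{h/2}$. The two resulting trees are independent, and their joint density has $L^2$ norm at most $2^j=n^{o(1)}$. Part (ii) and Cauchy--Schwarz therefore give, for $1\le j\le2D$,
\[
\big(\E^{(j)}|\Gamma(o,w)|^{h/2}\big)^{2/h}\le(C/\lambda)^{j/4}+n^{-\zeta}.
\]
Let $X_j=\sum_{\dist(o,w)=j}\Gamma(o,w)^8$ and $m=48$, so that $16m\le h/2$. By H\"older's inequality,
\[
\E X_j^m\le\big(\E Z_j^{2m-1}\big)^{1/2}\big(\lambda^j\,\E^{(j)}\Gamma(o,w)^{16m}\big)^{1/2}.
\]
Hence $\|X_j\|_m\le(2\lambda)^j\big((C/\lambda)^{j/4}+n^{-\zeta}\big)^8\le(C'/\lambda)^j+n^{-7\zeta}$. Summing over $j$ proves the second claim. \qed

\section{Proof of Lemma \ref{bern}}

Let $G^e$ be $G$ with the pair $e$ flipped. Define the rate of $e$ as $c_e=1-q$ if $e\in G$, and $c_e=q$ otherwise. We use \cite[Theorem 2]{BBLM}: for any function $X$ of $G$ and any $m\ge2$,
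\begin{equation}\label{bblm}
\|(X-\E X)_+\|_m^2\le3m\,\|V(X)\|_{m/2},\qquad V(X)=\sum_ec_e\big(X(G)-X(G^e)\big)_+^2 .
\end{equation}
Below, $B$ denotes deterministic quantities of size $n^{o(1)}$ that do not depend on $f$.

Say that $e$ \emph{touches} $u$ in $G$ if it has an endpoint at distance less than $R$ from $u$. This relation is the same in $G$ and in $G^e$. If it fails, flipping $e$ does not change $N_R(u)$. The degree restriction on $f$ has two consequences:
\begin{itemize}
\item if $f(G,u)\ne0$, the pairs touching $u$ have total rate at most $B$;
\item any pair touches at most $B$ vertices $u$ with $f(G,u)\ne0$.
\end{itemize}
By Cauchy--Schwarz, $V(Z)$ and $V(-Z)$ are at most $BU$, where
\[
U=\sum_u\ \sum_{e\text{ touches }u}\big(c_ef(G,u)^2+c_ef(G^e,u)^2\big).
\]
Flips at these rates are reversible, so both halves of $U$ have the same mean. Thus $\E U\le B$.

We claim that $V(U)\le BU$. A term $c_ef(G^*,u)^2$ of $U$, with $G^*\in\{G,G^e\}$, can be altered only by flipping a pair $e'$ that touches $u$ in $G^*$. If the term is non-zero, these pairs have total rate at most $B$.

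Conversely, fix $e'$ and consider the non-zero terms that it can alter. For each of them, $G^*$ contains a path from $u$ to $e'$ of length less than $R$, whose vertices have degree at most $\log n+1$ in $G$. If the path lies in $G$, there are at most $B$ choices of $u$, and the corresponding pairs $e$ have total rate at most $B$. Otherwise the path uses $e\notin G$, so $c_e=\lambda/n$. There are then at most $B$ choices for one end of $e$, $n$ for the other end, and $B$ for $u$. So the terms that $e'$ can alter sum to at most $B$. Together, these two bounds prove the claim.

Applying \eqref{bblm} to $U$ gives $\|U\|_m\le B+(mB\|U\|_m)^{1/2}$, so $\|U\|_m\le mB$. Applying it to $Z$ and $-Z$ finishes the proof. \qed

\section{Proof of Lemma \ref{finite}}

We first record a bound that is also used in the next appendix. If $F$ is obtained from $H$ by deleting $m$ edges, then
\begin{equation}\label{aut}
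\Aut(F)\le v(H)^{2m}\Aut(H).
\end{equation}
Indeed, the automorphisms of $F$ that fix the ends of the deleted edges extend to $H$, and they form a subgroup of index at most $v(H)^{2m}$.

Let $k=|\beta|$. For a set $F$ of edges of $\beta$, let $V_F$ consist of the root and the vertices covered by $F$. Put
\[
W_F=\sum_\iota\prod_{e\in F}(\one_{\iota(e)\in G}-q),
\]
where $\iota$ ranges over injections of $V_F$ that send the root to $u$. Write $m=k-|F|$. Let $c$ be the number of components of $F$ that avoid the root, and $l$ the number of leaves of $\beta$ outside $V_F$. There are $m-c$ vertices outside $V_F$, and $\|W_F\|_2^2\le\Aut(F)\lambda^{|F|}n^c$.

Expanding each edge indicator around $q$ gives
\[
\psi_\beta=\sum_F\lambda^mn^{-c}d_F\,W_F,\qquad d_F=\sum_{j=0}^l(-1)^j\binom lj\frac{(n-|V_F|)_{m-c-j}}{n^{m-c-j}}.
\]
To bound $d_F$, fix distinct positions for $V_F$, and place the other vertices independently and uniformly. Then $d_F$ is the mean of an alternating sum over sets of uncovered leaves. The summand is the indicator that all positions are distinct once that set is deleted.

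This sum vanishes unless every uncovered leaf collides with another vertex. If the leaves are placed last, at least $l/2$ of them must then land on an occupied position. Hence $|d_F|\le4^l((k+1)/n)^{l/2}$. With \eqref{aut}, the term of $F$ in $\phe_\beta$ has norm at most
\[
\big(\lambda(k+1)^2\big)^{m/2}\big(16(k+1)/n\big)^{(c+l)/2}.
\]
Every deleted edge lies on the path from the root to an uncovered leaf or to the top of one of the $c$ components. So $m\le(D+1)(c+l)$. As $(\lambda(k+1)^2)^{D+1}=n^{o(1)}$, each of the $2^k$ terms has norm at most $1$. \qed

\section{Proof of Lemma \ref{lowdeg}}

Let $A$ be a set of $k$ pairs. Expand $g_A$ into products of edge indicators, and discard the products indexed by inadmissible graphs, which vanish on $\mc S$. Expanding back, we find that on $\mc S$,
\[
g_A=\sum_{F\subseteq A}\Big(\frac q{1-q}\Big)^{m/2}c(F,A)\,g_F,\qquad c(F,A)=\sum_{\substack{F\subseteq B\subseteq A\\B\text{ admissible}}}(-1)^{k-|B|},
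\]
where $m=k-|F|$. Clearly $|c(F,A)|\le2^m$.

Suppose that $c(F,A)\ne0$. Then $F$ is admissible. Moreover, each $e\in A\setminus F$ lies in a minimal inadmissible subgraph of $A$, since otherwise toggling $e$ would cancel the sum. So $A$ can be built from $F$ by successively adding minimal inadmissible graphs $B$, none contained in the current union $U$. At each step,
\[
\Theta(U\cup B)\le\frac{\Theta(U)\,\Theta(B)}{\Theta(U\cap B)}\le\Theta(U),
\]
because $\Theta(B)<1\le\Theta(U\cap B)$. Thus $\Theta(A)\le\Theta(F)$, which means $n^{v(A)-v(F)-m}\le(\log n)^{-20m}$.

Now sum the expansion over all injections of an unlabelled graph $H$ with $k$ edges, and divide by $((n)_{v(H)}\Aut(H))^{1/2}$. On $\mc S$, this writes $f_H$ as a sum over admissible $F\subseteq H$ of multiples of $f_F$. By \eqref{aut}, each non-zero coefficient has absolute value at most
\[
\Big(\frac{8\lambda}n\Big)^{m/2}\Big(n^{v(H)-v(F)}\frac{\Aut(F)}{\Aut(H)}\Big)^{1/2}\le\Big(\frac{32\lambda k^2}{\log^{20}n}\Big)^{m/2}.
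\]
By Lemma \ref{count}, there are at most $C_ww^{-k}$ isomorphism classes for $F$. Each arises from at most $(4k^3)^m$ pairs $(H,F\subseteq H)$. Since $k=O(\log n)$, it follows that $\sum_{|H|=k}\|\one_{\mc S}f_H\|_2\le2C_ww^{-k}$. Each of these norms is at most $1$, so their squares satisfy the same bound. \qed

\end{document}
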